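# An Analytical Shrinkage Predictor That Competes with Every Equivariant Rule in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a closed-form predictor for linear regression with Gaussian predictors and noise. We bound, in finite samples, its regret against the best rule that is equivariant under rotations and translations, linear or not, chosen with knowledge of all parameters. Suppose the dimension $p$ is proportional to the sample size $n$, and either $\lim p/n<1$ or the signal-to-noise ratio is bounded. The regret then vanishes whenever the condition number $\kappa$ of the predictor covariance satisfies $\log\kappa=o(\sqrt n/\log n)$. No equivariant rule has this property if $\log\kappa$ may reach $\sqrt n\log^2 n$.

*Keywords:* linear regression, prediction error, shrinkage, equivariance, oracle inequality

## 1. Introduction

When the number of predictors is comparable to the sample size, ordinary least squares (OLS) is usually replaced by a regularized method that has to be tuned. Lassance [12] avoids tuning by shrinking OLS linearly, with an intensity given by a formula for any mean and covariance of Gaussian predictors. In his simulations this estimator is slightly behind ridge for orthonormal predictors. For correlated predictors, neither it nor the principal component (PC) estimator of Oman [17] wins throughout. This raises a general question: how much accuracy must be given up to have a formula?

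We show that, under weak conditions on the Gaussian model, the answer is asymptotically none. Our benchmark is the best of all rules that do not depend on the origin or on the choice of orthonormal axes for the predictors. These *equivariant* rules include linear shrinkage toward zero, ridge, PC regression, partial least squares and early-stopped gradient descent, applied to centered data and tuned by cross-validation or by an oracle. They also include nonlinear methods, such as thresholding of PC scores, radial kernel machines, and neural networks trained by gradient descent from an isotropic initialization [16]. The benchmark picks the best such rule separately for each value of the parameters.

Proposition 1 bounds the regret of one explicit predictor against this benchmark, for $p<n$, $p=n$ and $p>n$ alike. It assumes no limiting spectrum and no prior on the coefficients. Proposition 2 shows that the same formula estimates the whole conditional law of the new response. Proposition 3 shows that our restriction on the condition number is necessary up to logarithmic factors in $\log\kappa$.

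Earlier optimality results restrict either the parameters or the competitors. Dicker [5] proves that ridge is asymptotically best among rotation-equivariant estimators when the covariance is the identity, extending the sequence-model theory reviewed in [1]. Dobriban and Wager [6] allow a general covariance with isotropic random coefficients. Dicker [4] allows general parameters but requires equivariance under all invertible linear maps, which excludes ridge.

The closest recent work compares *spectral filters*, which multiply each PC coefficient by a function of its eigenvalue. Lecoiu et al. [13] find the best filter for spiked covariances, Lu et al. [15] approximate the oracle filter by Krylov methods, and Kim et al. [11] compare monotone filters in finite samples. In covariance estimation, rotation equivariance forces an estimator to keep the sample eigenvectors, which is the starting point of [14]. In regression it does not force a fixed filter, because each shrinkage factor may depend on all the responses. To our knowledge, the full equivariant class has not been handled for general coefficients and covariance. The analogous question for permutations is studied in compound decision theory [9].

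Several ingredients of our argument are classical. Rotating the observations underlies generalized cross-validation [7]. We also use blockwise Stein rules [3], estimated inverse-variance weights [8], and the score identities of Brown [2] and Stein [18]. The new step is Lemma 1, which shows that the true score of the responses is almost radial on short blocks of sample eigenvalues. All proofs are in Section 6.

## 2. The analytical shrinkage predictor

Let $(x_i,y_i)$, $i=1,\dots,n+1$, be independent draws from

$$y=\alpha+\beta^\top x+\epsilon,\qquad x\sim N(\mu,\Sigma),\qquad \epsilon\sim N(0,\sigma^2),\qquad x\perp\epsilon. \tag{1}$$

Here $\sigma>0$, and $\Sigma$ is a $p\times p$ positive definite matrix with condition number $\kappa$. All parameters are unknown. A *rule* is a measurable function $f(x_1,\dots,x_{n+1};y_1,\dots,y_n)$, and its expected out-of-sample error is $\mathcal L(f)=\mathbb E(y_{n+1}-f)^2$.

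A rule is *equivariant* if replacing every $x_i$ by $Ox_i+a$ and every $y_i$ by $y_i+b$ replaces $f$ by $f+b$, for all orthogonal $O$, $a\in\mathbb R^p$ and $b\in\mathbb R$. The benchmark is

$$\mathcal L^*=\inf\{\mathcal L(f): f\text{ equivariant}\}, \tag{2}$$

where the infimum is taken at the true parameters. Randomized rules that are equivariant in distribution cannot do better, since averaging over the randomization does not increase the error.

Let $K$ be the Gram matrix of $x_1,\dots,x_{n+1}$ after subtracting their common average. Let $\bar y$ be the average of $y_1,\dots,y_n$, and put $\mathcal D=(K,y_1-\bar y,\dots,y_n-\bar y)$. The matrix $K$ determines the predictors up to a rigid motion, so the equivariant rules are exactly those of the form $\bar y+g(\mathcal D)$. Hence $\mathcal L^*$ is attained by $\bar y+\mathbb E[y_{n+1}-\bar y\mid\mathcal D]$. This oracle depends on the unknown parameters and involves an integral over the orthogonal group.

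To define our predictor, view $K$ as an operator on the $n$-dimensional space $\mathbf 1^\perp\subset\mathbb R^{n+1}$. Almost surely it has $r=\min(n,p)$ distinct positive eigenvalues $\lambda_1>\dots>\lambda_r$, and the others are zero. Fix an integer $m$ with $6\le m\le r$, and group the eigenvalues into blocks at ranks chosen in advance:

- If $p\le n-m$, the zero eigenvalues form one block. The positive ones are cut into consecutive blocks of sizes between $m$ and $2m-1$.
- Otherwise, all $n$ eigenvalues are cut into consecutive blocks of sizes between $m$ and $2m-1$. Any zero eigenvalues then lie in the last block.

Let $m_k$ be the size of block $k$ and $P_k$ its spectral projector. For a trial value $t$ of the missing response, put $\mathbf y(t)=(y_1,\dots,y_n,t)^\top$. Then $\|P_k\mathbf y(t)\|^2=\mathrm{RSS}_k+h_k(t-\hat y_k)^2$, where

$$h_k=(P_k)_{n+1,n+1},\qquad \hat y_k=-\frac{(P_k\mathbf y(0))_{n+1}}{h_k},\qquad \mathrm{RSS}_k=\|P_k\mathbf y(0)\|^2-h_k\hat y_k^2 .$$

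Our predictor is the equivariant rule

$$\hat y=\frac{\sum_k w_k\hat y_k}{\sum_k w_k},\qquad w_k=\frac{m_kh_k}{\mathrm{RSS}_k}. \tag{3}$$

Formula (3) refines linear shrinkage. When the zero eigenvalues form a block, its $\hat y_k$ is the OLS prediction. Moreover, $\sum_kh_k(\hat y_k-\bar y)=0$. If all positive eigenvalues were merged into a second block, (3) would therefore move the OLS prediction linearly toward $\bar y$ with an estimated intensity, as in [12]. Shorter blocks let the data determine how the signal is spread along the spectrum.

Define

$$\rho=\frac1m+\frac{m\sqrt{n+p}}{n}\,\log\big((n+p)\kappa\big). \tag{4}$$

Let $V=\sigma^2+\beta^\top\Sigma\beta$ if $p>n-m$, and $V=\min\{\sigma^2+\beta^\top\Sigma\beta,\ \sigma^2n/(n-p)\}$ otherwise.

**Proposition 1** *There is an absolute constant $C$ such that, in model (1), for all $n$, $p$, $6\le m\le\min(n,p)$ and all parameter values,*

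$$0\le\mathcal L(\hat y)-\mathcal L^*\le C\,\frac{V^2}{\sigma^2}\,\rho. \tag{5}$$

We draw three consequences. First, let $p/n\to\gamma\in(0,\infty)$, and suppose that $\gamma<1$ or that $\beta^\top\Sigma\beta/\sigma^2$ is bounded. With $m\asymp n^{1/4}$, the regret is $O(\sigma^2n^{-1/4}\log(n\kappa))$. With $m\asymp\log n$, we get $\mathcal L(\hat y)/\mathcal L^*\to1$ whenever $\log\kappa=o(\sqrt n/\log n)$. Neither choice of $m$ uses the data, and both cover every power-law spectrum. For $\gamma<1$ the bounds are uniform over all $\beta$.

Second, in these regimes (3) is asymptotically at least as accurate as oracle ridge, oracle linear shrinkage toward zero, and the oracle spectral filter, all fitted with an intercept. A fixed target $c\mathbf 1_p$ is handled by applying (3) to $y-c\mathbf 1_p^\top x$.

Third, the bound also constrains methods that use the coordinate axes, such as the lasso with an intercept. Let $f$ be equivariant under translations only. Averaging $f(Ox_1,\dots,Ox_{n+1};y_1,\dots,y_n)$ over a uniform $O$ gives an equivariant rule. By Jensen's inequality, the error of $f$, averaged over rotations of the parameters, is at least $\mathcal L^*$. Thus, on every rotation-invariant parameter set, (3) is minimax among such rules up to the supremum of the bound in (5).

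## 3. Estimator of the prediction error

The weights in (3) also give a measure of uncertainty,

$$\hat v=\Big(\sum_kw_k\Big)^{-1}. \tag{6}$$

Up to the factor $1+1/n$, this is a weighted harmonic mean of the block variances $\mathrm{RSS}_k/m_k$.

**Proposition 2** *Under the assumptions of Proposition 1, the following hold with an absolute constant $C$.*

1. *If $\mathsf P_{\mathcal D}$ is the true conditional law of $y_{n+1}-\bar y$ given $\mathcal D$, then*
$$\mathbb E\,\mathrm{KL}\big(\mathsf P_{\mathcal D}\,\big\|\,N(\hat y-\bar y,\hat v)\big)\le CV\rho/\sigma^2 .$$
2. *The estimate $\hat v$ satisfies $\big(\mathbb E\hat v-\mathcal L(\hat y)\big)^2\le C\,\mathcal L(\hat y)\,V^2\rho/\sigma^2$.*

When $V\rho/\sigma^2\to0$, part 1 and Pinsker's inequality show that the oracle predictive law approaches an explicit normal law in expected total variation. The normal interval with center $\hat y$ and variance $\hat v$ then has asymptotically correct coverage conditionally on $\mathcal D$. When $V^2\rho/\sigma^4\to0$, part 2 and (5) identify the benchmark itself: $\mathbb E\hat v/\mathcal L^*\to1$.

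## 4. Ill-conditioned predictors

The next result shows that some restriction on $\kappa$ is unavoidable, and that the exponent $1/2$ in the condition on $\log\kappa$ is the right one.

**Proposition 3** *In model (1), let $p/n\to\gamma\in(0,\infty)$ and $\sigma=1$. There are $c_\gamma>0$ and covariance matrices $\Sigma_n$ with $\log\kappa\le\sqrt n\log^2n$ such that, for all large $n$, every equivariant rule $f$ satisfies*

$$\sup_{\beta:\ \beta^\top\Sigma_n\beta\le1}\ \{\mathcal L(f)-\mathcal L^*\}\ge c_\gamma .$$

*The rule $f$ may depend on $\Sigma_n$ and $\sigma$.*

The threshold has a simple interpretation. Sampling noise mixes neighboring eigenvectors when their eigenvalues differ by a relative amount below $n^{-1/2}$. An equivariant oracle can then use only local averages of the signal, and these can be estimated. With wider gaps, the oracle can recognize individual eigenvectors and use its knowledge of each coefficient. A spectrum with order $n$ such gaps has $\log\kappa$ of order at least $\sqrt n$.

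## 5. Conclusion

In the Gaussian model with $p$ proportional to $n$, one formula asymptotically matches the best equivariant rule and estimates its error. This holds for $\log\kappa=o(\sqrt n/\log n)$, with a bounded signal-to-noise ratio required only when $\lim p/n\ge1$.

The result has three limitations. The proof uses normality of both predictors and noise. The constant in (5) is not optimized, and we make no claim about small samples. Finally, (3) requires an eigendecomposition that includes the new point, so it returns a prediction and not a single coefficient vector.

## 6. Proofs of results

Below, $C$ and $c$ denote positive absolute constants, except in Section 6.5, where they may depend on $\gamma$.

### 6.1. Canonical form

Express the $n+1$ observations in an orthonormal basis of $\mathbf 1^\perp$ whose last vector is proportional to $(-1,\dots,-1,n)$. We obtain an $n\times p$ matrix $X$ with independent $N(0,\Sigma)$ rows and a vector $Y=X\beta+\varepsilon$, with $\varepsilon\sim N(0,\sigma^2I_n)$ independent of $X$. In this basis $K=XX^\top$, the data $\mathcal D$ are equivalent to $(K,Y_1,\dots,Y_{n-1})$, and

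$$y_{n+1}-\bar y=\sqrt{1+1/n}\;Y_n .$$

It therefore suffices to study the prediction of $s=Y_n$. Squared errors change only by the factor $1+1/n$. Put $G=X\Sigma^{-1/2}$, which has independent standard normal entries.

We can write $X=\sum_{i\le r}\sqrt{\lambda_i}\,u_io_i^\top$, with the following structure. The matrix $U=(u_1,\dots,u_n)$ is uniform on the orthogonal group and independent of $\Lambda=(\lambda_i)$ and $O=(o_1,\dots,o_r)$. Given $\Lambda$, the frame $O$ has density proportional to $e^{-\Gamma_0}$ with respect to the uniform law on orthonormal $r$-frames, where

$$\Gamma_0=\tfrac12\sum_{i\le r}\lambda_i\Omega_{ii},\qquad\Omega_{ij}=o_i^\top\Sigma^{-1}o_j .$$

Indeed, for $\Sigma=I_p$ the three factors can be taken independent, with $U$ and $O$ uniform. A general $\Sigma$ multiplies their joint density by $e^{-\Gamma_0}$ times a function of $\Lambda$.

Set $Z=U^\top Y=\eta+\zeta$. Here $\eta_i=\sqrt{\lambda_i}\,o_i^\top\beta$ for $i\le r$, $\eta_i=0$ for $i>r$, and $\zeta\sim N(0,\sigma^2I_n)$ is independent of $(U,\Lambda,O)$. Let $e^\top$ be the last row of $U$. Then $s=e^\top Z$, and $e$ is uniform on the sphere and independent of $(\Lambda,Z)$. In Sections 6.1–6.4, subscripts $k,l$ denote blocks and $i,j$ denote coordinates.

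Let $q$ be the density of $Z$ given $\Lambda$, and let $\psi=-\nabla\log q(Z)$. Given $\Lambda$, the vector $\eta$ is bounded, so $q$ is smooth and positive with Gaussian tails. Differentiation gives

$$\psi=\frac{\mathbb E[\zeta\mid Z,\Lambda]}{\sigma^2},\qquad \nabla\psi=\frac{I_n}{\sigma^2}-\frac{\mathrm{Cov}(\eta\mid Z,\Lambda)}{\sigma^4}\preceq\frac{I_n}{\sigma^2}. \tag{7}$$

A noncentral chi-square variable is stochastically larger than a central one. Hence

$$\mathbb E\big[\|Z_k\|^{-2}\mid\Lambda,O\big]\le\frac1{\sigma^2(m_k-2)},\qquad \mathbb E\big[\|Z_k\|^{-4}\mid\Lambda,O\big]\le\frac C{\sigma^4m_k^2}. \tag{8}$$

### 6.2. The score is almost radial on each block

**Lemma 1** *Let $\hat\psi_k=(m_k-2)Z_k/\|Z_k\|^2$. Then $\sum_k\mathbb E\|\psi_k-\hat\psi_k\|^2\le Cn\rho/\sigma^2$.*

*Proof.* In Steps 1–3, all expectations are conditional on $\Lambda$.

*Step 1: the radial part.* We use the identity $\mathbb E[\psi_k^\top g(Z)]=\mathbb E[\operatorname{div}_kg(Z)]$, where the divergence is taken in the coordinates of block $k$. It applies to the fields below because they have polynomial growth and are smooth apart from an $O(\|Z_k\|^{-1})$ singularity in codimension $m_k\ge6$.

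Let $u=Z_k/\|Z_k\|$, $a=u^\top\psi_k$ and $\psi_k^\perp=\psi_k-au$. Taking $g=u/\|Z_k\|$ gives

$$\mathbb E\big[a/\|Z_k\|\big]=(m_k-2)\,\mathbb E\|Z_k\|^{-2}.$$

For $g=au$, the divergence is $u^\top(\nabla_k\psi_k)u+(m_k-1)a/\|Z_k\|$. By (7),

$$\mathbb Ea^2\le\sigma^{-2}+(m_k-1)(m_k-2)\,\mathbb E\|Z_k\|^{-2}.$$

Expanding $(a-(m_k-2)/\|Z_k\|)^2$ and using (8), we obtain

$$\mathbb E\|\psi_k-\hat\psi_k\|^2\le2/\sigma^2+\mathbb E\|\psi_k^\perp\|^2. \tag{9}$$

Also, by (7) and Jensen's inequality,

$$\mathbb E\|\psi_k^\perp\|^2\le\mathbb E\|\psi_k\|^2\le m_k/\sigma^2. \tag{10}$$

If block $k$ contains only zero eigenvalues, then $\psi_k=Z_k/\sigma^2$ and $\psi_k^\perp=0$.

*Step 2: an identity for the eigenvectors.* For $i<j\le r$, let $\partial$ denote differentiation along the rotation

$$\dot o_i=o_j,\qquad \dot o_j=-o_i,\qquad \dot Z_i=Z_j,\qquad \dot Z_j=-Z_i .$$

This rotation preserves the uniform law of frames. We have $\partial\Gamma_0=(\lambda_i-\lambda_j)\Omega_{ij}$ and $\partial\Omega_{ij}=\Omega_{jj}-\Omega_{ii}$. Integration by parts gives $\mathbb E(\partial\Gamma_0)^2=\mathbb E\,\partial^2\Gamma_0$, that is,

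$$(\lambda_i-\lambda_j)^2\,\mathbb E\,\Omega_{ij}^2=(\lambda_i-\lambda_j)(d_j-d_i),\qquad d_i=\mathbb E\,\Omega_{ii}. \tag{11}$$

The left side is nonnegative, so $d_1\le\dots\le d_r$. Clearly $d_r/d_1\le\kappa$. Since $\lambda_i\Omega_{ii}=u_i^\top GG^\top u_i$, we also have

$$\lambda_id_i\le W:=1+\mathbb E\big[\|G\|_{\rm op}^2\mid\Lambda\big].$$

For a block of positive eigenvalues, put

$$t_k=\log\frac{\max\lambda_i}{\min\lambda_i}+\log\frac{\max d_i}{\min d_i},$$

with extrema taken over the block. Both sequences are monotone, so the sums telescope. Writing $g_1\ge\dots\ge g_r$ for the singular values of $G$,

$$\sum_kt_k\le\log(\lambda_1/\lambda_r)+\log\kappa\le2\log\kappa+2\log(g_1/g_r). \tag{12}$$

If $t_k\le1$ and $i<j$ lie in block $k$, the quantity in (11) is at most $\lambda_it_k\cdot d_i(e^{t_k}-1)\le2Wt_k^2$.

*Step 3: the tangential part.* Consider a block of positive eigenvalues with $t_k\le1$. The joint density of $(O,Z)$ is proportional to $e^{-\Gamma}$, where $\Gamma=\Gamma_0+\|Z-\eta\|^2/(2\sigma^2)$. Differentiating its integral over $O$ along the rotation gives

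$$Z_j\psi_i-Z_i\psi_j=\mathbb E[\partial\Gamma\mid Z],$$

and direct calculation gives

$$\partial\Gamma=(\lambda_i-\lambda_j)\Omega_{ij}+\frac{\zeta_i\eta_j\big(1-\sqrt{\lambda_i/\lambda_j}\big)-\zeta_j\eta_i\big(1-\sqrt{\lambda_j/\lambda_i}\big)}{\sigma^2}.$$

By Lagrange's identity, $\|Z_k\|^2\|\psi_k^\perp\|^2=\sum_{i<j}(Z_j\psi_i-Z_i\psi_j)^2$, the sum running over pairs in the block. Jensen's inequality and (8) therefore yield

$$\mathbb E\|\psi_k^\perp\|^2\le\frac{2\sum_{i<j}(\lambda_i-\lambda_j)^2\,\mathbb E\,\Omega_{ij}^2}{\sigma^2(m_k-2)}+\frac{Ct_k^2}{\sigma^4}\,\mathbb E\frac{\|\zeta_k\|^2\|\eta_k\|^2}{\|Z_k\|^2}.$$

By Step 2, the first term is at most $Cm_kWt_k^2/\sigma^2$. For the second, use $\|\eta_k\|^2\le2\|Z_k\|^2+2\|\zeta_k\|^2$ and (8). The expectation is at most

$$2m_k\sigma^2+2\big(\mathbb E\|\zeta_k\|^8\;\mathbb E\|Z_k\|^{-4}\big)^{1/2}\le Cm_k\sigma^2 .$$

Now combine this with (10), which also covers the case $t_k>1$. For every block of positive eigenvalues,

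$$\sigma^2\,\mathbb E\|\psi_k^\perp\|^2\le Cm\min(1,Wt_k^2)\le Cm\sqrt W\,t_k. \tag{13}$$

*Step 4: summation.* There are at most $n/m$ blocks. At most one contains both zero and positive eigenvalues. Its size is below $2m$, and we apply (10) to it. Averaging (9), (12) and (13) over $\Lambda$ gives

$$\sigma^2\sum_k\mathbb E\|\psi_k-\hat\psi_k\|^2\le\frac{2n}m+2m+Cm(\mathbb EW)^{1/2}\Big(\log\kappa+\big(\mathbb E\log^2(g_1/g_r)\big)^{1/2}\Big).$$

The standard bound $\mathbb E\|G\|_{\rm op}^4\le C(n+p)^2$ [19, Theorem 4.4.5] gives $\mathbb EW\le C(n+p)$.

Next, $\mathbb P(g_1^2>t)\le np/t$. Also, $g_r^{-2}$ is at most the trace of the inverse of the $r\times r$ Gram matrix of $G$. This trace is a sum of $r$ reciprocals of $\chi^2_{|n-p|+1}$ variables, so $\mathbb P(g_r^{-2}>t)\le r\sqrt{r/t}$. Integrating these two tails gives $\mathbb E\log^2(g_1/g_r)\le C\log^2(n+p)$, and the lemma follows. ∎

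### 6.3. Proof of Proposition 1

Put $\pi_k=\|e_k\|^2$, $\omega_k=e_k/\|e_k\|$ and $T_k=\omega_k^\top Z_k$. The $\omega_k$ are uniform on their spheres, and $\pi$ is Dirichlet with parameters $m_k/2$. These variables are independent of each other and of $(\Lambda,Z)$.

In canonical form, $\mathrm{RSS}_k=\|Z_k\|^2-T_k^2$, and block $k$ predicts $s$ with error $T_k/\sqrt{\pi_k}$. The prediction $\hat s$ given by (3) thus satisfies

$$H(s-\hat s)=\sum_k\sqrt{\pi_k}\,\frac{m_kT_k}{\mathrm{RSS}_k},\qquad H=\sum_k\frac{m_k\pi_k}{\mathrm{RSS}_k}=\frac{1+1/n}{\hat v}.$$

Define $\Delta=H(s-\hat s)-e^\top\psi$. We first prove that

$$\mathbb E[\Delta^2/H^\nu]\le CV^\nu\rho/\sigma^2,\qquad\nu=1,2. \tag{14}$$

*Averaging over the directions $\omega_k$.* We have $\Delta=\sum_k\sqrt{\pi_k}\,\Delta_k$, where $\Delta_k=m_kT_k/\mathrm{RSS}_k-\omega_k^\top\psi_k$. Given $(\Lambda,Z,\pi)$, the $\Delta_k$ are independent and odd in $\omega_k$. Let $b=T_k^2/\|Z_k\|^2$, which is $\mathrm{Beta}(1/2,(m_k-1)/2)$. Then

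$$\Delta_k=\omega_k^\top(\hat\psi_k-\psi_k)+\frac{T_k}{\|Z_k\|^2}\cdot\frac{2+(m_k-2)b}{1-b}.$$

For $m_k\ge6$, the beta integral gives $\mathbb E[b(2+m_kb)^2(1-b)^{-2}]\le C/m_k$. Consequently,

$$\mathbb E[\Delta^2\mid\Lambda,Z,\pi]\le C\sum_k\frac{\pi_k}{m_k}\Phi_k,\qquad\Phi_k=\|\psi_k-\hat\psi_k\|^2+\|Z_k\|^{-2}.$$

Moreover $H\ge H_0:=\sum_km_k\pi_k/\|Z_k\|^2$, and $H_0$ does not involve the $\omega_k$.

*Averaging over $\pi$.* We claim that

$$\mathbb E[\pi_kH_0^{-\nu}\mid\Lambda,Z]\le C\,\frac{m_k}n\,\Xi^\nu, \tag{15}$$

where $\Xi$ is a function of $Z$ distributed as $V\chi^2_M/M$ for some $M\ge m$.

Suppose first that $V=\sigma^2+\beta^\top\Sigma\beta$. The harmonic–arithmetic mean inequality gives $H_0^{-1}\le\sum_l\pi_l\|Z_l\|^2/m_l$. Dirichlet moments satisfy $\mathbb E\pi_k\pi_l\le Cm_km_l/n^2$ and $\mathbb E\pi_k\pi_l\pi_{l'}\le Cm_km_lm_{l'}/n^3$, with repeated indices allowed. Hence (15) holds with $\Xi=\|Z\|^2/n=\|Y\|^2/n$ and $M=n$.

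Otherwise $V=\sigma^2n/(n-p)$, and the zero eigenvalues form a block, labeled $0$, of size $m_0=n-p\ge m$. Now $H_0^{-1}\le\|Z_0\|^2/(m_0\pi_0)$, and $\mathbb E[\pi_k\pi_0^{-\nu}]\le C(m_k/n)(n/m_0)^\nu$ because $m_0\ge6$. Hence (15) holds with $\Xi=n\|Z_0\|^2/m_0^2$ and $M=m_0$.

*Averaging over $(\Lambda,Z)$.* With $\Phi=\sum_k\Phi_k$, we have shown that $\mathbb E[\Delta^2/H^\nu]\le C\,\mathbb E[\Xi^\nu\Phi]/n$. Lemma 1 and (8) give $\mathbb E\Phi\le Cn\rho/\sigma^2$. By (7), (8) and Minkowski's inequality, $(\mathbb E\Phi^2)^{1/2}\le Cn/\sigma^2$. The chi-square tail bound gives $\mathbb E[\Xi^{2\nu}\mathbf 1\{\Xi>2V\}]\le CV^{2\nu}e^{-cm}$. Splitting at $\Xi=2V$ and applying the Cauchy–Schwarz inequality,

$$\mathbb E[\Xi^\nu\Phi]\le CV^\nu n(\rho+e^{-cm/2})/\sigma^2 .$$

Since $e^{-cm/2}\le C/m\le C\rho$, this proves (14).

*The regret.* Let $\mathcal F$ be generated by $(U,\Lambda,Z-se)$. The data $\mathcal D$, and hence $\hat s$ and $H$, are $\mathcal F$-measurable. Given $\mathcal F$, the variable $s$ has density proportional to $t\mapsto q(Z-se+te)$, whose logarithmic derivative at $t=s$ is $-e^\top\psi$. Integration by parts in $t$ gives

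$$\mathbb E[e^\top\psi\mid\mathcal F]=0,\qquad\mathbb E[(s-\hat s)\,e^\top\psi\mid\mathcal F]=1. \tag{16}$$

The first identity shows that $\mathbb E[s\mid\mathcal F]-\hat s=\mathbb E[\Delta/H\mid\mathcal F]$. Conditioning further on $\mathcal D$, we conclude that

$$\mathcal L(\hat y)-\mathcal L^*=(1+1/n)\,\mathbb E\big(\mathbb E[s\mid\mathcal D]-\hat s\big)^2\le2\,\mathbb E[\Delta^2/H^2].$$

Now (14) with $\nu=2$ gives (5). ∎

### 6.4. Proof of Proposition 2

The Gaussian logarithmic Sobolev inequality [10] states that, for a smooth positive density $g$ and a normal density $\phi$ of variance $v$,

$$\mathrm{KL}(g\|\phi)\le\frac v2\int\big((\log g/\phi)'\big)^2g .$$

Take $g$ to be the density of $s$ given $\mathcal F$, and $\phi$ that of $N(\hat s,1/H)$. Then $(\log g/\phi)'(s)=\Delta$, so the expected divergence is at most $\frac12\mathbb E[\Delta^2/H]$. Replacing $\mathcal F$ by $\mathcal D$ cannot increase it, by convexity, and rescaling leaves it unchanged. Part 1 follows from (14) with $\nu=1$.

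The second identity in (16) gives

$$\mathbb E[1/H]=\mathbb E(s-\hat s)^2-\mathbb E[(s-\hat s)\Delta/H].$$

Part 2 follows from the Cauchy–Schwarz inequality and (14) with $\nu=2$. ∎

### 6.5. Proof of Proposition 3

We work in canonical form. Let $\Sigma_n=\mathrm{diag}(\tau_1,\dots,\tau_p)$, where

$$\tau_i=e^{-i\delta},\qquad\delta=\frac{\sqrt n\log^2n}{p}\asymp\frac{\log^2n}{\sqrt n}.$$

Let $k=\lfloor r/2\rfloor$ and fix a small $\vartheta\in(0,1/2)$. Draw $\xi_1,\dots,\xi_k$ independently, equal to $\pm1$ with probability $\vartheta/2$ each and to $0$ otherwise. Set $\xi_i=0$ for $i>k$ and $\beta_i=\xi_i/\sqrt{n\tau_i}$. Then $Y=G\xi/\sqrt n+\varepsilon$ and $\beta^\top\Sigma_n\beta\le1$. Put $\varphi=\vartheta k/n$. We compare errors averaged over $\xi$.

*Step 1: a fixed rule.* The last row of $G$ is independent of $\xi$ and of the other observations. Any fixed rule therefore has average error at least $1+n^{-1}\sum_i\mathbb E\,\mathrm{Var}(\xi_i\mid G,Y_1,\dots,Y_{n-1})$.

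Revealing all $\xi_j$ with $j\ne i$ can only reduce the $i$th term. It leaves one observation $z\sim N(a\xi_i,1)$, with $a$ known and $a^2\sim\chi^2_{n-1}/n$. The posterior mean of $\xi_i$ is

$$\frac{\vartheta e^{-a^2/2}\sinh(az)}{1-\vartheta+\vartheta e^{-a^2/2}\cosh(az)} .$$

The denominator is the density of $z$ relative to $N(0,1)$, so the second moment of this ratio is at most $\vartheta^2\,\mathbb E\sinh(a^2)/(1-\vartheta)\le C\vartheta^2$. Every fixed rule thus has average error at least

$$1+\varphi(1-C\vartheta). \tag{17}$$

*Step 2: the eigenvectors can be recognized.* Apply the Gram–Schmidt procedure to write $G=QR$. Here $Q$ has orthonormal columns $q_1,\dots,q_r$, and $R$ is upper trapezoidal with independent entries, $R_{ii}^2\sim\chi^2_{n-i+1}$ and $R_{il}\sim N(0,1)$ for $l>i$. Then $K=QAQ^\top$ with $A=R\Sigma_nR^\top$. The matrix $\bar A=\mathbb EA$ is diagonal, with entries

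$$a_i=(n-i+1)\tau_i+\sum_{l>i}\tau_l .$$

We have $A_{jl}=\sum_{t\ge\max(j,l)}R_{jt}R_{lt}\tau_t$. Gaussian tail bounds, Bernstein's inequality [19, Theorem 2.8.1] and a union bound show that, with probability tending to one,

$$|A_{jl}-\bar A_{jl}|\le C\sqrt{n\log n}\;\tau_{\max(j,l)}\quad\text{for all }j,l. \tag{18}$$

Assume (18) and fix $i\le k$. Put $b_j=n|\tau_i-\tau_j|/4$ for $j\ne i$, and $b_i=b_{i+1}$, which is the smallest of these numbers. Since $i\le n/2$, we have $|a_i-a_j|\ge2b_j$ for $j\ne i$. On the circle $|z-a_i|=b_i$ it follows that $|z-a_j|\ge b_j$ for all $j$.

Let $B=\mathrm{diag}(b_j)$ and $F=B^{-1/2}(A-\bar A)B^{-1/2}$. The symmetric matrix $F$ is similar to the matrix with entries

$$\frac{A_{jl}-\bar A_{jl}}{\sqrt{\tau_j\tau_l}}\cdot\frac{\tau_l}{b_l}.$$

Bounding its spectral radius by its largest absolute row sum gives

$$\|F\|_{\rm op}\le C\sqrt{n\log n}\;\max_j\sum_l\frac{e^{-|j-l|\delta/2}}{n}\Big(1+\frac1{\delta\max(1,|l-i|)}\Big)\le\frac{C\log^{3/2}n}{\delta\sqrt n}=o(1).$$

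On the circle, the Neumann series then gives

$$\|(A-z)^{-1}-(\bar A-z)^{-1}\|_{\rm op}\le\frac{\|F\|_{\rm op}}{b_i(1-\|F\|_{\rm op})}.$$

Integrating around the circle, the spectral projector $\Pi_i$ of $K$ for the deterministic interval $(a_i-b_i,a_i+b_i)$ satisfies $\|\Pi_i-q_iq_i^\top\|_{\rm op}=o(1)$, uniformly in $i\le k$. These intervals are disjoint and exclude zero. Hence $\Pi_i=v_iv_i^\top$ for orthonormal vectors $v_i$ with $\max_i\|v_i-q_i\|=o(1)$.

Define

$$\Pi=\sum_{i:\,\xi_i\ne0}\Pi_i,\qquad\bar\Pi=\sum_{i:\,\xi_i\ne0}q_iq_i^\top .$$

On (18), $\|\Pi-\bar\Pi\|_F^2\le4\sum_{i\le k}\|v_i-q_i\|^2=o(n)$.

*Step 3: an oracle rule.* For given $\beta$, the matrix $\Pi$ is a function of $K$, so $\frac12\sum_{j<n}\Pi_{nj}Y_j$ defines an equivariant rule. By exchangeability of the rows, its average error is

$$n^{-1}\,\mathbb E\|MY\|^2,\qquad M=I_n+\tfrac12\mathrm{diag}(\Pi)-\tfrac12\Pi .$$

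Let $\bar M=(1+\varphi/2)I_n-\bar\Pi/2$. The projector $\bar\Pi$ is uniformly distributed given its rank, which is binomial with mean $n\varphi$. Thus $\mathbb E(\bar\Pi_{jj}-\varphi)^2=O(1/n)$. With Step 2, this shows that the bounded variable $\|M-\bar M\|_F^2/n$ tends to zero in probability.

Given $G$ and the support of $\xi$, the vector $Y$ is centered with covariance at most $(1+\|G\|_{\rm op}^2/n)I_n$. This scalar factor is bounded in $L^2$, so replacing $M$ by $\bar M$ changes the error by $o(1)$.

Finally, $\mathbb E\|Y\|^2=n(1+\varphi)$. For $i\le k$,

$$\mathbb E\big[(q_i^\top Y)^2\mid\xi_i\ne0\big]\ge1+\frac{n-i+1}{n}\ge\frac32,$$

so $\mathbb E\|\bar\Pi Y\|^2\ge3n\varphi/2$. Therefore

$$\frac{\mathbb E\|\bar MY\|^2}{n}=\Big(1+\frac\varphi2\Big)^2(1+\varphi)-\Big(\frac34+\frac\varphi2\Big)\frac{\mathbb E\|\bar\Pi Y\|^2}{n}\le1+\frac78\varphi+C\varphi^2 .$$

Comparing with (17), every fixed rule has average regret at least $\varphi(1/8-C\vartheta)-o(1)$. Since $\varphi\to\vartheta\min(1,\gamma)/2$, a sufficiently small $\vartheta$ proves the claim. ∎
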